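# When is the pure frontier free of the curse of dimensionality?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the nonparametric location-scale model of Florens, Simar and Van Keilegom, the input and the outputs are cleaned of environmental factors $Z$ before the frontier is estimated. We ask for which technologies this "pure" frontier can be estimated at a rate that does not depend on the dimension of $Z$. We assume bounded errors whose density is smooth up to the frontier and positive there. For analytic frontiers the answer is algebraic. If the frontier solves no first-order algebraic differential equation, its value at a point has a root-$n$ asymptotically normal estimator, for every dimension of $Z$ and every positive Hölder smoothness of the location and scale functions. If it solves such an equation, then at almost every point the minimax rate over error densities and designs deteriorates with the dimension. Nondegenerate translog frontiers are of the first kind, and Cobb–Douglas frontiers are of the second. More precisely, each frontier has a degree $\kappa\in\{2,3,\dots,\infty\}$, and a first stage with uniform error $o_P(n^{-a})$ yields the rate $n^{-\min(1/2,\,a\kappa)}$, up to an arbitrarily small loss in the exponent. For analytic frontiers with non-algebraic graph, this exponent is optimal at almost every point.

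**Key Words:** Nonparametric Frontiers, Location-Scale Models, Curse of Dimensionality, Algebraic Differential Equations.

## 1 Introduction

A cost frontier gives the smallest input with which a given vector of outputs can be produced. When firms operate in different environments, described by $Z\in\mathbb R^{d_z}$, the natural benchmark is the conditional frontier of Cazals et al. (2002) and Daraio and Simar (2005). Its estimation requires smoothing in $Z$, and the rates deteriorate as $d_z$ grows.

Florens, Simar and Van Keilegom (2011), hereafter FSV, proposed to remove $Z$ first, by nonparametric location-scale regressions of the input and the outputs. The frontier of the standardized errors, called the pure frontier, is common to all environments, and one motivation for it is to escape the curse of dimensionality. FSV prove root-$n$ convergence for its order-$m$ version, under conditions that require more than $3d_z/2$ derivatives of the location and scale functions. For the full frontier they prove consistency. Mastromarco et al. (2025) extend the cleaning step to more general control functions.

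There is reason to doubt that the curse disappears when smoothness is fixed. The pure frontier depends on the error variances through the standardization, and a variance is in general not root-$n$ estimable when the regression function is rough relative to the dimension (Shen et al., 2020, Aronow and Lopatto, 2026). General debiasing methods leave the square of the first-stage error (Chernozhukov et al., 2018, Balakrishnan et al., 2023), so they need a first stage faster than $n^{-1/4}$. Irregular errors help: see Reiß and Selk (2017) for linear functionals of a boundary, and Drees et al. (2019) for residual distributions with one covariate and smoothness above one. Jin et al. (2025) remove first-stage errors to higher order in a partially linear model with non-Gaussian noise. To our knowledge, it has not been asked whether the curse depends on the *shape of the technology*.

We show that it does, when the error density has a smooth jump at the frontier. The errors of the first stage blur this jump, and the blur can be measured at each point of the frontier. Whether these measurements reveal the moments of the first-stage error depends on the polynomial equations satisfied by the frontier and its gradient. If there are none, any polynomial first-stage rate is enough for root-$n$ inference on the full frontier. If there is one and the frontier is analytic, we construct models that cannot be told apart, and the curse remains.

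Several ingredients come from elsewhere. Correcting moment functions by their derivatives, with coefficients estimated along with the parameter, is the method of Evdokimov and Zeleneev (2023), which builds on Chesher (1991). Hall and Simar (2002) correct boundary estimators for small observation errors. Reading a blur from edges of different orientations is known in image analysis (Cho et al., 2011). Algebraic hypersurfaces are the obstruction to recovering a law from its projections in Cuesta-Albertos et al. (2007). Our lower bound uses progressing waves (Courant and Hilbert, 1962, Chapter VI) and a design with gaps, as in Shen et al. (2020).

Section 2 fixes the notation and Section 3 defines the degree of a frontier. Section 4 gives the estimator and the upper and lower bounds. Practical points and examples follow in Sections 5 and 6, and Section 7 concludes. The conditions and proofs are in the Appendix.

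## 2 Basic Notations

Let $X\in\mathbb R^{d_x}$ be the outputs and $Y$ the input, and put $p=d_x+1\ge2$. Products, ratios and inequalities between vectors are componentwise. We observe $n$ independent copies of $(W,Z)$, where

$$W=(X,Y)=\mu(Z)+\sigma(Z)\varepsilon. \tag{1}$$

The error $\varepsilon=(\varepsilon^x,\varepsilon^y)$ is independent of $Z$, and its components have mean zero and variance one. The pure frontier is

$$\varphi(x)=\inf\{y:P(\varepsilon^y\ge y\mid\varepsilon^x\ge x)<1\}.$$

We want to estimate $\varphi(t)$ at a point $t$ of an open ball $V\subset\mathbb R^{d_x}$. Points of $\mathbb R^p$ are written $e=(x,y)=(e_1,\dots,e_p)$. The frontier point above $x$ and its normal vector are

$$e(x)=(x,\varphi(x)),\qquad \nu(x)=(-\nabla\varphi(x),1).$$

Conditions (C1)–(C2) say that $\varepsilon$ is bounded, that $\varphi$ is smooth and strictly increasing on $V$, and that the density of $\varepsilon$ is smooth and positive up to this part of the frontier. A class of error laws is *regular* if its members satisfy (C1)–(C2) with the same ball and the same constants.

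We describe $\mu$ and $\sigma$ in two ways. In the first, we are only given preliminary estimators with uniform error $o_P(n^{-a})$ for some $a>0$; this is condition (C3). In the second, called $\mathcal H(\beta,d_z)$, the law of $Z$ on $[0,1]^{d_z}$ is arbitrary, and the components of $\mu$, $\sigma$ and $1/\sigma$ have Hölder norm of order $\beta>0$ at most a fixed $C_0>1$.

## 3 The Degree of a Frontier

A *form of degree $k$* is a homogeneous polynomial of degree $k$ in the $2p$ variables $\nu_j$ and $e_j\nu_j$. With multi-indices $\gamma$ and $\lambda$, it reads

$$Q(e,\nu)=\sum_{|\lambda|=k}\ \sum_{\gamma\le\lambda}c_{\gamma\lambda}\,e^\gamma\nu^\lambda. \tag{2}$$

A nonzero form is a *relation* if $Q(e(x),\nu(x))=0$ for all $x\in V$. A relation is *simple at $t$* if $\nabla_\nu Q(e(t),\nu(t))\ne0$. The *degree* $\kappa$ of the frontier is the smallest $k\ge2$ for which there is a relation of degree $k$, and $\kappa=\infty$ if there is none. We call the graph of $\varphi$ algebraic if a nonzero polynomial in $e$ vanishes on it.

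**Proposition 1** *Assume (C2).*

*(i) We have $\kappa<\infty$ if and only if $F(x,\varphi(x),\nabla\varphi(x))=0$ on $V$ for some nonzero polynomial $F$. The degree and the simplicity of relations are preserved by componentwise increasing affine maps of $\mathbb R^p$.*

*(ii) If $\varphi$ is real analytic and $\kappa<\infty$, some relation of degree at least two is simple at almost every $t\in V$. If the graph of $\varphi$ is not algebraic, this relation can be taken of degree $\kappa$.*

Every conditional frontier in model (1) is an affine image of $\varphi$. By (i), the degree is therefore a property of the technology, and not of the units or the environment.

**Interpretation**

A residual has the form $\varepsilon+A+B\varepsilon$, where the small vectors $A$ and $B$ are the errors made on the location and the scale. They are functions of $Z$, hence independent of $\varepsilon$. To first order, they change the distance of a point $e(x)$ to the frontier by

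$$\sum_{j=1}^p\{A_j\nu_j(x)+B_je_j(x)\nu_j(x)\}.$$

The $k$th moment of this quantity is a form of degree $k$, whose coefficients are the $k$th moments of $(A,B)$ up to combinatorial factors. The blurred edge of the cloud of residuals shows the values of this form along the frontier. These values determine the coefficients exactly when there is no relation of degree $k$. So we may hope to correct the first stage up to order $\kappa-1$. First moments need no correction, since the standardization absorbs them.

## 4 Estimation

### 4.1 The proposed estimator

Let $\widehat\mu,\widehat\sigma$ be the preliminary estimators of (C3), which are accurate on a known set $\mathcal Z_n$. Keep the $N$ observations with $Z_i\in\mathcal Z_n$, and compute

$$R_i=\frac{W_i-\widehat\mu(Z_i)}{\widehat\sigma(Z_i)},\qquad \widetilde\varphi(x)=\min\{R_i^y:R_i^x\ge x\}.$$

This is the envelopment estimator of FSV, which will serve as a pilot. We write $P_ng=N^{-1}\sum_i g(R_i)$.

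Choose an order $k\ge1$, and put

$$\Delta=n^{-a},\quad h=n^{-\omega},\quad w=h^p,\qquad 0<\omega<\frac{\min(a,1/p)}{2p},\quad q>\frac1{2\omega}, \tag{3}$$

with $q$ an integer. Let $\Theta$ be the set of arrays $\theta=(\theta_{\gamma\lambda})$, indexed by $\gamma\le\lambda$ and $2\le|\lambda|\le k$, such that $|\theta_{\gamma\lambda}|\le\Delta^{|\lambda|}$. For a smooth function $g$ define

$$S_\theta g(e)=g(e)+\sum_{\gamma,\lambda}\theta_{\gamma\lambda}\,e^\gamma\partial^\lambda g(e).$$

When $k=1$, this is the identity.

We next build functions that have nearly zero mean under a density with a sharp edge. Let $K$ be a smooth probability density supported on the unit ball of $\mathbb R^{d_x}$. For $1\le j\le k$, let $H_j$ be smooth and supported in $[-1,1]$, with

$$H_j(u)=\frac{u^{j-1}}{(j-1)!}\ \text{ for }|u|\le\tfrac12,\qquad\int_0^1u^iH_j(u)\,du=0\ \text{ for }0\le i\le q.$$

The second condition can be met by adjusting $H_j$ on $(1/2,1)$. Take nodes $t_0=t,t_1,\dots,t_L$ in $V$, with windows $\{|x-t_\ell|\le h\}$. For a polynomial $\phi$ and $|\alpha|\le q$, set

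$$g^\phi_{\ell j\alpha}(x,y)=h^{-d_x}v^\alpha K(v)\,H_j\Big(\frac{y-\phi(x)}w\Big),\qquad v=\frac{x-t_\ell}h.$$

Call $\phi_\ell$ *feasible* if it is a polynomial of degree at most $q$ and $|\phi_\ell-\widetilde\varphi|\le w^2$ on the $\ell$th window. Let $(\widehat\theta,\widehat\phi_0,\dots,\widehat\phi_L)$ minimize

$$\max_{\ell,j,\alpha}\big|P_nS_\theta\,g^{\phi_\ell}_{\ell j\alpha}\big| \tag{4}$$

over $\theta\in\Theta$ and feasible polynomials. Finally, standardize with corrected moments:

$$\widehat m_j=P_ne_j,\qquad\widehat s_j^{\,2}=P_nS_{\widehat\theta}\,e_j^2-\widehat m_j^2,\qquad \widehat\varphi(t)=\frac{\widehat\phi_0(\widehat m^x+\widehat s^{\,x}t)-\widehat m^y}{\widehat s^{\,y}}.$$

If one of these quantities is undefined, put $\widehat\varphi(t)=0$.

### 4.2 Asymptotic results

Condition (C4) says that no nonzero form of degree $k$ vanishes at all the nodes, and is void for $k=1$. Such nodes exist exactly when $k<\kappa$. Define

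$$\xi(\varepsilon)=-\sum_{j=1}^p\nu_j(t)\Big\{\varepsilon_j+\frac{e_j(t)}2(\varepsilon_j^2-1)\Big\}.$$

**Theorem 2** *Assume (C1)–(C4) and (3). Then*

$$\widehat\varphi(t)-\varphi(t)=n^{-1}\sum_{i=1}^n\xi(\varepsilon_i)+o_P(n^{-1/2})+O_P\big(n^{-a(k+1)+p(k+2)\omega}\big).$$

*This holds uniformly over any regular class on which (C3) holds uniformly and (C4) holds with a common constant.*

**Corollary 3** *Assume (C1)–(C2). For suitable $k$, $\omega$, $q$ and nodes, the following hold.*

*(i) Under (C3) with $a\kappa>1/2$, $n^{1/2}\{\widehat\varphi(t)-\varphi(t)\}$ converges in law to $N(0,E\xi^2)$.*

*(ii) Under (C3) with $a\kappa\le1/2$, $\widehat\varphi(t)-\varphi(t)=O_P(n^{-a\kappa+\eta})$ for any prescribed $\eta>0$.*

*(iii) In $\mathcal H(\beta,d_z)$, (C3) can be met for every $a<\beta'/(2\beta'+d_z)$, where $\beta'=\min(\beta,1)$. So if $\kappa=\infty$, the conclusion of (i) holds for every $\beta>0$ and every $d_z$.*

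The variance in (i) is the efficiency bound of a much smaller model. Suppose that $\mu$ and $\sigma$ are constant and that the frontier of $W$ is known. Then $\varphi(t)$ is a smooth function of the means and variances of $W$, with influence function $\xi$. Smooth bounded scores are allowed in this submodel, so $\xi$ is efficient (van der Vaart, 1998, Chapter 25).

The next result shows that a relation is an obstacle for every estimator.

**Theorem 4** *Let $\varphi$ be the pure frontier of a law satisfying (C1)–(C2), and suppose that it has a relation of degree $k\ge2$ that is simple at $t$. Fix $\eta>0$ and one of the following two settings.*

*(i) $r_n=n^{-ak-\eta}$, and $\mu,\sigma$ range over the smooth functions with $|\mu|+|\sigma-1|\le n^{-a}/\log n$. Thus $\widehat\mu=0$ and $\widehat\sigma=1$ satisfy (C3).*

*(ii) $r_n=n^{-2k\beta/d_z-\eta}$, and $\mu,\sigma$ range over $\mathcal H(\beta,d_z)$.*

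*Then there are error laws $F$ and $F_n$, forming a regular class on a ball around $t$, with the following properties. On this ball the frontier of $F$ is $\varphi$, and that of $F_n$ is an affine image of $\varphi$ converging to $\varphi$ in $C^1$. Moreover,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup\ P\big(|T_n-\varphi_{F'}(t)|>r_n\big)\ge\frac12 .$$

*Here $T_n$ is any estimator and $\varphi_{F'}$ is the pure frontier of $F'$. The supremum is over $F'\in\{F,F_n\}$, over $\mu,\sigma$, and over densities of $Z$ on $[0,1]^{d_z}$ bounded by $2^{d_z}$.*

Say that $\varphi$ is *free of the curse at $t$* if, for all $\beta>0$, all $d_z$ and every regular class on a ball containing $t$, some estimator is root-$n$ consistent uniformly over $\mathcal H(\beta,d_z)$ and over the members of the class whose frontier is close enough to $\varphi$ in $C^1$.

**Corollary 5** *Let $\varphi$ be real analytic on $V$ and be the pure frontier of a law satisfying (C1)–(C2).*

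*(i) If $\varphi$ solves no first-order algebraic differential equation, it is free of the curse at every $t\in V$.*

*(ii) Otherwise there is an integer $k$ such that, for almost every $t\in V$, the bounds of Theorem 4 hold. At such $t$, uniform root-$n$ estimation is impossible when $d_z>4k\beta$, so $\varphi$ is not free of the curse.*

*(iii) If in (ii) the graph of $\varphi$ is not algebraic, one can take $k=\kappa$. The exponent $a\kappa$ in Corollary 3(ii) is then optimal.*

## 5 Practical Aspects

**Choice of the nodes.** Forms of degree $k$ make up a space of dimension $L=\binom{k+2p-1}{k}$. If $\varphi$ is analytic and $k<\kappa$, almost every choice of $L$ nodes satisfies (C4), because the determinant of the evaluation map is a nonzero analytic function of the nodes. The user needs only a lower bound on the first-stage exponent, and then takes $k+1>1/(2a)$.

**Confidence intervals.** In Corollary 3(i), $E\xi^2$ is consistently estimated by replacing $\varepsilon_i$ by $R_i$, $\varphi(t)$ by $\widehat\varphi(t)$ and $\nabla\varphi(t)$ by $\nabla\widehat\phi_0(t)$. The last of these is consistent by (6) below.

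**Limits of the result.** Only the rate and the limit law are free of $d_z$. The required order $k$ grows with $d_z$, and the remainders are large when the frontier nearly satisfies a relation. We make no claim about moderate samples. Individual efficiencies and conditional frontiers involve the values $\mu(z)$ and $\sigma(z)$, and are not covered.

## 6 Illustrations

By Proposition 1, each frontier below can be examined before standardization.

**Example 1: linear, Cobb–Douglas and exponential frontiers.** If $\varphi$ is linear with first slope $b_1$, then $\nu_1+b_1\nu_p$ is a relation. If $\varphi=c\prod_j x_j^{b_j}$, then $x_1\nu_1+b_1y\nu_p$ is one. For $\varphi=\exp(x)$, the shape used in the simulations of FSV, we have $\nu_1+y\nu_2$. Multiplying by $\nu_p$ gives a relation of degree two that is simple everywhere. Hence $\kappa=2$. The threshold $a=1/4$ cannot be lowered for these technologies.

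**Example 2: every degree occurs.** Let $\varphi(x)=\exp(x^k)$ on a bounded interval of $(0,\infty)$, with $k\ge2$. Then $\nu_1^{k-1}(\nu_1+kx^{k-1}y\nu_2)$ is a simple relation of degree $k$. Since $x$ and $\varphi$ are algebraically independent, any relation can be written $(\nu_1+kx^{k-1}y\nu_2)S$ with $S$ a polynomial. Give $x$ weight $1$, $\nu_1$ weight $-1$, and the other variables weight $0$. The monomials of a form have weight at most $0$, so those of $S$ have weight at most $1-k$. Thus $\nu_1^{k-1}$ divides $S$, and $\kappa=k$. The threshold is $a=1/(2k)$.

**Example 3: translog frontiers.** Let $\log\varphi=T(u)=c_0+c'u+u'Cu/2$, where $u=\log x$ and $C$ is symmetric and invertible, on a ball where (C2) holds. The vector of elasticities $x\nabla\varphi/\varphi$ equals $c+Cu$. So the $2d_x+1$ functions $x$, $\varphi$, $\nabla\varphi$ generate the same field as the $2d_x+1$ functions $u$, $\exp(u)$, $\exp T(u)$. The latter are algebraically independent, because exponentials of polynomials with pairwise nonconstant differences are linearly independent over the polynomials. Hence so are the former, and $\kappa=\infty$. Every positive $a$ gives root-$n$ inference.

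## 7 Conclusions

For bounded errors with a smooth positive density up to an analytic frontier, we have determined when pre-whitening removes the curse of dimensionality from the full pure frontier. It does so when the frontier solves no first-order algebraic differential equation, and it fails at almost every point otherwise. The negative statement is a worst case over error densities and designs, and particular densities may be more favorable.

Two finer questions remain open. For a general algebraic graph, the smallest degree of a simple relation may exceed $\kappa$, and our two exponents need not agree. In $\mathcal H(\beta,d_z)$ with $\beta\le1$ and a simple relation of degree $\kappa$, our bounds place the optimal exponent between $\min\{1/2,\kappa\beta/(2\beta+d_z)\}$ and $2\kappa\beta/d_z$. This gives its order in $d_z$ but not its value.

## Appendix: Proofs

(C1) $\varepsilon$ is bounded and independent of $Z$, and its components have mean zero and variance one.

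(C2) On $V$, $\varphi$ is infinitely differentiable, each derivative is bounded, and the first partial derivatives are positive. On a band $\{x\in V,\ |y-\varphi(x)|<r\}$, $\varepsilon$ has density $f(x,y)I(y\ge\varphi(x))$. The function $f$ is infinitely differentiable and bounded away from zero on the band, and each of its derivatives is bounded.

(C3) The functions $\widehat\mu$, $\widehat\sigma>0$ and the set $\mathcal Z_n$ are independent of the sample. The law of $Z$ gives $\mathcal Z_n$ mass $1-o_P(1)$, and $\sup_{\mathcal Z_n}\{|(\mu-\widehat\mu)/\widehat\sigma|+|\sigma/\widehat\sigma-1|\}=o_P(n^{-a})$.

(C4) If $k\ge2$, there is $c>0$ such that every form (2) of degree $k$ satisfies $\max_\ell|Q(e(t_\ell),\nu(t_\ell))|\ge c\max|c_{\gamma\lambda}|$.

**Proof of Proposition 1.** (i) Setting $\nu_p=1$ in a relation gives a nonzero polynomial equation. Conversely, make such an equation homogeneous in $\nu$ and multiply it by a high power of $\nu_1\cdots\nu_p$. The result is a relation. The map $e_j\mapsto m_j+s_je_j$ multiplies $\nu_j$ by $s_p/s_j$, and so acts by an invertible linear substitution on the variables $\nu_j,e_j\nu_j$. This proves the invariance.

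(ii) By analyticity it suffices to find a relation that is simple at one point. Suppose first that the graph is not algebraic, and that no relation of degree $\kappa$ is simple anywhere. The relations of degree $\kappa$, together with zero, then form a space that is invariant under the operators $\nu_j\partial_{\nu_j}$. These operators commute and are diagonalizable, so the space contains a joint eigenvector $\nu^\lambda F(e)$. No $\nu_j(x)$ vanishes, so $F$ vanishes on the graph, a contradiction.

If the graph is algebraic, let $F\ne0$ be a polynomial of least degree vanishing on it. Then $F$ must involve $y$, and by minimality $\partial_yF$ does not vanish identically on the graph. For large $M$, the form $(\nu_1\cdots\nu_p)^M(\nu_1\partial_yF-\nu_p\partial_{x_1}F)$ is a relation. It is simple wherever $\partial_yF\ne0$. □

For the next two proofs we condition on the first stage and on the set of retained indices. With probability tending to one, $N/n=1-o(1)$ and the supremum in (C3) is $o(\Delta)$, and we work on this event. All constants depend only on those in the conditions and on the tuning choices, which gives the uniformity.

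Write $R=A_0+B_0\varepsilon$, with $A_0=(\mu-\widehat\mu)/\widehat\sigma$ and $B_0=\sigma/\widehat\sigma$ evaluated at $Z$. Put $m=EA_0$, $s=EB_0$ and $\varepsilon^*=m+s\varepsilon$. Then

$$R=\varepsilon^*+A+B\varepsilon^*,\qquad A=A_0-B_0m/s,\quad B=B_0/s-1.$$

The pair $(A,B)$ is centered, independent of $\varepsilon^*$, and uniformly $o(\Delta)$. The frontier of $\varepsilon^*$ is

$$\varphi_*(x)=m^y+s^y\varphi\{(x-m^x)/s^x\},$$

which is within $o(\Delta)$ of $\varphi$ in $C^1$ on the windows. Near the windows the density of $\varepsilon^*$ is $f_*I(y\ge\varphi_*)$, with $f_*$ as in (C2).

**Lemma 6** *For large $n$ there are a map $\vartheta:\Theta\to2\Theta$ and a point $\theta^0\in\Theta$ with $\vartheta(\theta^0)=0$, such that the following holds. Let $\Delta\le b\le1$, and let $|\partial^\lambda g|\le Mb^{-|\lambda|}$ for $|\lambda|\le2k+1$ on a fixed ball containing the supports of $R$ and $\varepsilon^*$. Then, for all $\theta\in\Theta$,*

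$$|ES_\theta g(R)-ES_{\vartheta(\theta)}g(\varepsilon^*)|\le CM(\Delta/b)^{k+1}.$$

**Proof.** Let $\bar\theta_{\gamma\lambda}=E(A^{\lambda-\gamma}B^\gamma)/\{(\lambda-\gamma)!\,\gamma!\}$. The derivatives of order $k+1$ of $S_\theta g$ are $O(Mb^{-k-1})$. Taylor's formula, independence and centering give

$$ES_\theta g(R)=ES_{\bar\theta}S_\theta g(\varepsilon^*)+O\{M(\Delta/b)^{k+1}\}.$$

By Leibniz's rule, $e^\gamma\partial^\lambda\circ e^{\gamma'}\partial^{\lambda'}$ is a combination of the operators $e^{\gamma+\gamma'-\iota}\partial^{\lambda+\lambda'-\iota}$ with $\iota\le\lambda$ and $\iota\le\gamma'$. These are again of the type used in $S_\theta$, with order between $2$ and $|\lambda|+|\lambda'|$. Hence $S_{\bar\theta}S_\theta=S_{\vartheta(\theta)}$ plus terms of order $i\in(k,2k]$ with coefficients $O(\Delta^i)$, and those terms contribute $O\{M(\Delta/b)^{k+1}\}$.

Here $\vartheta(\theta)=\bar\theta+\theta+\mathcal M\theta$ with $\mathcal M$ linear. In the norm whose unit ball is $\Theta$, both $\bar\theta$ and $\mathcal M$ are $o(1)$. Take $\theta^0=-(I+\mathcal M)^{-1}\bar\theta$. □

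**Proof of Theorem 2.** Put

$$\rho_n=(h\log n/n)^{1/2}+h^{q+1}+\Delta^{k+1}w^{-k-2}.$$

By (3), the first two terms are $o(n^{-1/2})$, and the third is the last remainder in the theorem. Also, $\Delta$, $(\log n/n)^{1/p}$ and $h^{q+1}$ are all $o(w^2)$.

*Step 1: the feasible polynomials.* We have $|R_i-\varepsilon_i|\le C\Delta$. Almost surely there is no $x\in V$ with $\varepsilon_i^x\ge x$ and $\varepsilon_i^y<\varphi(x)$, so $\widetilde\varphi\ge\varphi-C\Delta$ on the windows. Now take a grid of cubes of side $C(\log n/n)^{1/p}$, with $C$ large. By a union bound, with probability tending to one, each cube that lies in the band and above the graph contains a retained $\varepsilon_i$. Therefore $|\widetilde\varphi-\varphi|=o(w^2)$ uniformly on the windows.

It follows that the Taylor polynomial $\pi_\ell$ of $\varphi_*$ at $t_\ell$, of degree $q$, is feasible. Every feasible $\phi$ satisfies

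$$|\phi-\varphi_*|\le2w^2\quad\text{on its window}. \tag{5}$$

By equivalence of norms on polynomials, (5) implies $|\partial^\alpha(\phi-\pi_\ell)|\le Cw^2h^{-|\alpha|}$. Thus, on the window,

$$|\nabla\phi-\nabla\varphi(t_\ell)|\le Ch,\qquad|\partial^\alpha\phi|\le Ch^{1-|\alpha|}\quad(|\alpha|\ge1). \tag{6}$$

Write $u=y-\phi(x)$ and $\nu_\phi=(-\nabla\phi,1)$. Induction on $|\lambda|$ using (6) shows that, for any smooth $G$,

$$\partial^\lambda\{v^\alpha K(v)G(u)\}=\sum_{i\le|\lambda|}b_{\lambda i}(x)G^{(i)}(u),\qquad|b_{\lambda i}|\le Ch^{i-|\lambda|},\quad b_{\lambda|\lambda|}=v^\alpha K(v)\nu_\phi^\lambda. \tag{7}$$

*Step 2: from the sample to $\varepsilon^*$.* Let $g=g^\phi_{\ell j\alpha}$ with $\phi$ satisfying (5). By (7), $|\partial^\lambda g|\le Ch^{-d_x}w^{-|\lambda|}$. So $S_\theta g$ is bounded by $Ch^{-d_x}$. It vanishes outside a fixed set to which $R$ belongs with probability $O(h^{d_x}w)$, so its variance is $O(wh^{-d_x})=O(h)$.

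These functions depend on a bounded parameter of fixed dimension, with a Lipschitz constant polynomial in $n$. Bernstein's inequality on a grid of polynomial size gives

$$\sup_{\theta,\phi}|P_nS_\theta g-ES_\theta g(R)|=O_P\{(h\log n/n)^{1/2}\}.$$

Combining this with Lemma 6, for $b=w$ and $M=Ch^{-d_x}\le C/w$, we get

$$\sup_{\theta,\phi}|P_nS_\theta g-ES_{\vartheta(\theta)}g(\varepsilon^*)|=O_P(\rho_n). \tag{8}$$

*Step 3: the boundary terms.* Let $G(u)=w^{j-1}H_j(u/w)$. Let $F$ have bounded derivatives on $[-w,w]$, and let $|\psi|\le w/2$ and $0\le i\le k$. Then

$$\int_\psi^\infty FG^{(i)}du=O(w^{j+q+1})+\begin{cases}-F(0)\,\psi^{j-i}/(j-i)!+O(|\psi|^{j-i+1}),&i<j,\\ (-1)^{i-j+1}F^{(i-j)}(0),&i\ge j.\end{cases} \tag{9}$$

To see this, split the integral at zero. Between $0$ and $\psi$, $G$ equals $u^{j-1}/(j-1)!$. On $[0,\infty)$ integrate by parts $i$ times. The only nonzero derivative of $G$ at zero is $G^{(j-1)}(0)=1$. The remaining integral of $F^{(i)}G$ is $O(w^{j+q+1})$ by the vanishing moments of $H_j$.

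Fix $\vartheta\in2\Theta$ and polynomials $\phi_\ell$ satisfying (5). Put $\psi_\ell=\varphi_*-\phi_\ell$ and

$$\Psi=h^{-1}\max_\ell\sup|\psi_\ell|,\qquad\tau_i=h^{-i}\max_{|\lambda|=i}|\vartheta_{\gamma\lambda}|,\qquad\tau=\max_{2\le i\le k}\tau_i,$$

where the supremum is over the window, and $\tau=0$ if $k=1$. Both $\Psi$ and $\tau$ are $o(1)$. Let $Q_j$ be the form of degree $j$ with coefficients $\vartheta_{\gamma\lambda}$, and let $Q_1=0$. Insert (7) in $S_\vartheta g$ and apply (9) for each $x$, with $F(u)=e^\gamma f_*(e)$ at $e=(x,\phi_\ell(x)+u)$. This gives

$$\begin{aligned}\frac{w^{j-1}}{h^j}ES_\vartheta g(\varepsilon^*)={}&-\int v^\alpha K(v)f_*(x,\phi_\ell)\Big\{\frac{(\psi_\ell/h)^j}{j!}+\frac{Q_j((x,\phi_\ell),\nu_{\phi_\ell})}{h^j}\Big\}dv\\&+O\Big(\Psi^2+\tau\Psi+\sum_{i>j}\tau_i+w^{q+1}\Big).\end{aligned} \tag{10}$$

Indeed, the undifferentiated term of $S_\vartheta g$ produces $\psi_\ell^j$. The terms of (7) with $i<j$ are $O(\tau\Psi^{j-i})$. Those with $i=|\lambda|=j$ produce $Q_j$. Those with $i\ge j$ and $|\lambda|>j$ are $O(\tau_{|\lambda|})$.

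*Step 4: solving the moment conditions.* At $(\theta^0,\pi_0,\dots,\pi_L)$ we have $\vartheta=0$ and $\psi_\ell=O(h^{q+1})$. By (9) with $i=0$, the expectations in (8) are then $O(h^{q+1})$. So the minimum of (4) is $O_P(\rho_n)$. By (8) again, at the minimizer the left side of (10) is $O_P(\rho_n/h)$ for all $\ell,j,\alpha$. From now on $\vartheta$, $\Psi$ and $\tau$ refer to the minimizer.

Take $j\ge2$ and $\alpha=0$. By (5) and (6), replacing the argument of $Q_j$ by $(e(t_\ell),\nu(t_\ell))$ changes $h^{-j}Q_j$ by $O(h\tau_j)$. Since $f_*$ is bounded below, (C4) applied to $\nu_p^{k-j}Q_j$ yields

$$\tau_j\le O_P(\rho_n/h)+C\Big(\Psi^2+\tau\Psi+\sum_{i>j}\tau_i\Big).$$

Descending induction from $j=k$, together with $\Psi=o(1)$, gives $\tau\le O_P(\rho_n/h)+C\Psi^2$.

Now take $j=1$ and all $|\alpha|\le q$. As a function of $v$, $\psi_\ell/h$ is within $O(h^q)$ of a polynomial of degree $q$. The Gram matrix of the monomials $v^\alpha$ for the weight $Kf_*$ has a bounded inverse. So (10) gives $\Psi\le O_P(\rho_n/h)+C(\Psi^2+\tau)$. The two inequalities imply $\Psi+\tau=O_P(\rho_n/h)$. In particular,

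$$\sup_{|x-t|\le h}|\widehat\phi_0-\varphi_*|=O_P(\rho_n),\qquad|\vartheta(\widehat\theta)|=O_P(\rho_n). \tag{11}$$

*Step 5: standardization.* Let a bar denote an average over the retained observations. We have $ER=m=o(1)$, and $R-\varepsilon$ is uniformly $o(1)$. Hence $\widehat m-m=\bar\varepsilon+o_P(n^{-1/2})$.

By Lemma 6 with $b=1$ and by (11), $ES_\theta e_j^2(R)$ at $\theta=\widehat\theta$ equals $m_j^2+s_j^2+O_P(\rho_n)$. Since $S_\theta e_j^2-e_j^2$ is a quadratic with coefficients $O(\Delta^2)$, it follows that

$$\widehat s_j-s_j=\tfrac12\big(\overline{\varepsilon_j^2}-1\big)+o_P(n^{-1/2})+O_P(\rho_n).$$

The point $\widehat m^x+\widehat s^{\,x}t$ is within $O_P(\Delta+n^{-1/2})$ of $t$, so it lies in the window with probability tending to one. By (11), we may replace $\widehat\phi_0$ by $\varphi_*$ in $\widehat\varphi(t)$ at a cost $O_P(\rho_n)$. Expanding in $(\widehat m,\widehat s)$ around $(m,s)=(0,1)+o(1)$ gives

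$$\widehat\varphi(t)-\varphi(t)=\overline{\xi(\varepsilon)}+o_P(n^{-1/2})+O_P(\rho_n).$$

The retained set is independent of the errors. So this average differs from the average over all $n$ observations by a centered variable of variance $E\xi^2(1/N-1/n)=o(1/n)$. □

**Proof of Corollary 3.** For (i), choose $k<\kappa$ with $a(k+1)>1/2$, and then $\omega$ small. For (ii), choose $k=\kappa-1$ and $\omega$ small.

For (iii), set aside $n_0=\lfloor n/\log n\rfloor$ observations, and split $[0,1]^{d_z}$ into $J\asymp n^{d_z/(2\beta'+d_z)}$ equal cubes. Let $\mathcal Z_n$ be the union of the cubes containing at least $n_0/(J\log n)$ of these observations. On each such cube use the sample mean and standard deviation.

The cubes of probability at most $2/(J\log n)$ have total probability at most $2/\log n$. By Chernoff's bound, each other cube is discarded with probability at most $\exp\{-n_0/(4J\log n)\}\to0$. Conditionally on the $Z_i$, Hoeffding's inequality for $W_j$ and $W_j^2$ bounds the error on $\mathcal Z_n$ by

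$$O_P\{J^{-\beta'/d_z}+(J\log^3n/n)^{1/2}\}=o_P(n^{-a}).$$

Using $n-n_0$ observations in the second stage does not change the limit. □

**Proof of Theorem 4.** Let $Q$ be the relation, with coefficients as in (2). Put

$$D=\sum c_{\gamma\lambda}e^\gamma\partial^\lambda+c_*\partial_y,$$

where the constant $c_*$ is chosen in Step 3. Let $D^*$ be the formal adjoint of $D$, and let $\Gamma=\{x\in V,\ y\ge\varphi(x)\}$.

A *bump* is a translate and dilate of $g(e)=\exp\{-1/(1-|e|^2)\}I(|e|<1)$. A sequence is *negligible* if it is $O(n^{-M})$ for every $M$. We use the following fact.

(B) If $\mathcal D_n$ is a differential operator of fixed order with coefficients $O(n^{-\epsilon})$, $\epsilon>0$, then the negative part of $g+\mathcal D_ng$ has negligible integral.

Indeed, $|\partial^\lambda g|\le C(1-|e|^2)^{-2|\lambda|}g$. So the sum can be negative only where $1-|e|^2$ is below a negative power of $n$, and there $g$ and its derivatives are negligible.

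*Step 1: a jump that $D^*$ does not make more singular.* We construct a smooth $f_0$, bounded away from zero on a ball $O$ around $e(t)$, such that

$$D^*(f_0I_\Gamma)=(D^*f_0)I_\Gamma\quad\text{as distributions on }O. \tag{12}$$

In the coordinates $x$ and $u=y-\varphi(x)$, write $D^*=\sum_{i=0}^kD_i\partial_u^i$, where $D_i$ differentiates only in $x$ and has order at most $k-i$. The principal symbol at the covector $(\zeta,\zeta_0)$ is $\pm Q(e,(\zeta,0)+\zeta_0\nu(x))$. Since $Q$ is a relation, the function $D_k$ vanishes at $u=0$. At $u=0$, the first-order part of $D_{k-1}$ is the vector field

$$\mathcal X=\pm\sum_{j<p}\partial_{\nu_j}Q(e(x),\nu(x))\,\partial_{x_j}.$$

Euler's identity gives $\nu\cdot\nabla_\nu Q=0$ on the frontier. As $\nu_p=1$ and $Q$ is simple at $t$, the field $\mathcal X$ does not vanish at $t$.

Let $U_j=u^jI(u\ge0)/j!$ for $j\ge0$, and define $U_{j-1}=U_j'$ for $j\le0$. Then $uU_j=(j+1)U_{j+1}$ for every integer $j$. Expand the coefficients of $D^*$ in powers of $u$. For $0\le j\le k-2$ and smooth $b_j(x)$, we obtain

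$$D^*(b_jU_j)=(\mathcal Xb_j+r_jb_j)U_{j+1-k}+\sum_{j+1-k<i<0}b_{ji}(x)U_i+(\text{a smooth function})\,U_0.$$

Here $r_j(x)$ is smooth and does not depend on $b_j$, and the $b_{ji}$ are determined by $b_j$.

Set $f_0=\sum_{j=0}^{k-2}b_j(x)u^j/j!$. The coefficients of $U_{1-k},\dots,U_{-1}$ in $D^*(f_0I_\Gamma)$ vanish if

$$\mathcal Xb_j+r_jb_j=-\sum_{i<j}b_{i,\,j+1-k},\qquad j=0,\dots,k-2.$$

These are linear ordinary differential equations along the flow of $\mathcal X$. They can be solved successively near $t$, with $b_0>0$. This proves (12).

*Step 2: a standardized density.* Let $\chi\ge0$ be smooth, compactly supported in $O$, and equal to one on a smaller open ball $O'$ around $e(t)$. Let $V'$ be a closed ball around $t$ above which the graph of $\varphi$ lies in $O'$. Define

$$\mathcal N=\{(x,y):x\ge x'\text{ and }y\le\varphi(x')\text{ for some }x'\in V'\},\qquad\Sigma=(\Gamma\cap\operatorname{supp}\chi)\setminus O'.$$

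The set $\mathcal N$ is closed. By strict monotonicity it meets $\Gamma$ only in the graph above $V'$, so it is disjoint from the compact set $\Sigma$.

Let $\mathcal C$ be the convex cone of the moment vectors $\int(1,e_j,e_j^2)_{j\le p}\,g\,de$, where $g$ is a finite positive combination of bumps with supports disjoint from $\mathcal N$. Its closure contains the moment vector of every finite compactly supported measure on the closure of $\mathcal N^c$. The law given in the theorem is such a measure, because each interior point of $\mathcal N$ lies in a null set $\{x>x',\ y<\varphi(x')\}$. That law has a density bounded below on some ball, where it can be perturbed freely. So its moment vector, of mass one, zero means and unit second moments, is interior to the closure of $\mathcal C$. By convexity it is interior to $\mathcal C$.

Cover $\Sigma$ by finitely many bumps avoiding $\mathcal N$. Give these bumps and $f_0$ a small weight, and complete the moments by an element of $\mathcal C$. After absorbing the weight in $f_0$, we obtain a standardized probability density

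$$f=f_1+f_2,\qquad f_1=\chi f_0I_\Gamma,$$

where $f_2$ is a finite positive combination of bumps that avoid $\mathcal N$, and $f_2>0$ on $\Sigma$. This density gives no mass to $\mathcal N$, and equals $f_0I_\Gamma$ on a band around the graph above $V'$. So it has frontier $\varphi$ in the interior of $V'$ and satisfies (C1)–(C2) there. Let $F$ be its law.

*Step 3: a second density.* Fix a small $\epsilon>0$. In this proof, put $\Delta=n^{-a-\epsilon}$ in setting (i) and $\Delta=n^{-2\beta/d_z-\epsilon}$ in setting (ii). Put also

$$\rho=\Delta n^{-\epsilon},\qquad\delta=\rho^kn^{-\epsilon}.$$

By (12), the distribution $\Lambda=D^*f_1-D^*(\chi f_0)I_\Gamma$ is supported in $\Sigma$. It is a sum of derivatives, of order at most $k$, of bounded compactly supported functions.

Let $J$ be a smooth compactly supported kernel on $\mathbb R^p$, with integral one and vanishing moments of orders $1$ to $M$, where $M\ge\max(2,2/\epsilon)$. Let $J_\rho$ be its rescaling to bandwidth $\rho$. Then $|\Lambda*J_\rho|\le C\rho^{-k}$. Define

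$$\widetilde f=f+\delta\{D^*(\chi f_0)I_\Gamma+\Lambda*J_\rho+D^*f_2\}=f+\delta D^*f+\delta(\Lambda*J_\rho-\Lambda).$$

The function $f_1+f_2/2$ is bounded below on $\Gamma\cap\operatorname{supp}\chi$ and near $\Sigma$. Since $\delta\rho^{-k}\to0$, it dominates the first two perturbation terms. By (B), the negative part of $f_2/2+\delta D^*f_2$ has negligible integral. Also $\int\widetilde f=1$. So the normalized positive part $f'$ of $\widetilde f$ is at negligible $L_1$ distance from $\widetilde f$.

For large $n$, $f'$ gives no mass to $\mathcal N$, and on a fixed band around the graph above $V'$ it is proportional to $(f_0+\delta D^*f_0)I_\Gamma$. Its frontier there is again $\varphi$. Let $F_n$ be the law obtained by standardizing $f'$. On a slightly smaller ball, $F$ and the $F_n$ form a regular class.

For polynomials $g$ of degree at most two, $\int g\widetilde f=\int(g+\delta Dg)f$. Up to negligible terms, the mean of $f'$ is therefore $(0,\dots,0,\delta c_*)$, and its $j$th second moment is $1+2\delta d_j$, with $d_j=\frac12\int D(e_j^2)f$. The polynomial $D(e_j^2)$ involves only $e_j$ and has degree at most two, and $f$ is standardized. So $d_j$ depends only on $Q$, and not on $c_*$ or $f$. It follows that

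$$\varphi_{F_n}(t)-\varphi(t)=-\delta\Big\{c_*+\sum_j\nu_j(t)e_j(t)d_j\Big\}+O(\delta^2). \tag{13}$$

Choose $c_*\in\{0,1\}$ so that the expression in braces is nonzero.

*Step 4: two blurs that hide the difference.* For a density $g$ of $(A,B)\in\mathbb R^{2p}$, let $g\star f$ be the law of $e+A+Be$, where $e$ has density $f$ and is independent of $(A,B)$. Extend this notation bilinearly. Let $g_1$ be the normalized bump of radius $\Delta$ centered at zero, and put

$$\widetilde D=\sum c_{\gamma\lambda}(1+B)^\lambda\partial_A^{\lambda-\gamma}\partial_B^\gamma+c_*(1+B_p)\partial_{A_p},\qquad\widetilde g_0=g_1+\delta\widetilde D^*g_1.$$

For smooth $\zeta$, applying $\widetilde D$ to $\zeta(e+A+Be)$ in the variables $(A,B)$ gives the same result as applying $D$ in the variable $e$. Hence

$$\widetilde g_0\star f=g_1\star(f+\delta D^*f). \tag{14}$$

We have $\int\widetilde g_0=1$ and $\delta\Delta^{-k}\le n^{-\epsilon}$. After rescaling by $\Delta$, (B) shows that the normalized positive part $g_0$ of $\widetilde g_0$ is at negligible $L_1$ distance from $\widetilde g_0$.

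For $|\zeta|\le1$, let $T\zeta(e)=\int\zeta(e+A+Be)g_1(A,B)\,dA\,dB$. A translation of $A$ moves derivatives in $e$ onto $g_1$, so $|\partial^\lambda T\zeta|\le C\Delta^{-|\lambda|}$. The vanishing moments of $J$ then give

$$\delta\,|\langle\Lambda*J_\rho-\Lambda,T\zeta\rangle|\le C\delta\Delta^{-k}(\rho/\Delta)^M=O(n^{-2}).$$

With (14), this proves

$$\|g_0\star f-g_1\star f'\|_1=O(n^{-2}). \tag{15}$$

*Step 5: the two priors.* Split $[0,1]^{d_z}$ into $M_n\asymp n^2\log n$ equal cubes. Let $Z$ be uniform on the union of the concentric cubes of half the side. For each cube draw $(A,B)$ independently, and set $(\mu,\sigma-1)$ equal to $(A,B)$ times a smooth cutoff that is supported in the cube and equals one on the inner cube. Under the first prior, $(A,B)$ has density $g_0$ and the error has density $f$. Under the second, the densities are $g_1$ and $f'$. Rewriting the second model with the standardized law $F_n$ changes $\mu$ and $\sigma$ by $O(\delta)$.

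In setting (i), $|\mu|+|\sigma-1|=O(\Delta)$. In setting (ii), the Hölder norm of $(\mu,\sigma-1)$ is $O(\Delta M_n^{\beta/d_z})=o(1)$. So both priors are supported in the model for large $n$.

With probability at least $1-n^2/M_n\to1$, no two $Z_i$ share a cube. Given such $Z_i$, the $W_i$ are independent, with law $g_0\star f$ under the first prior and $g_1\star f'$ under the second. By (15), the total variation distance between the two laws of the sample tends to zero.

By (13), the two targets differ by at least $c\delta$ for some $c>0$, and this exceeds $2r_n$ for large $n$ if $\epsilon$ is small enough. An estimator within $r_n$ of the target would distinguish the priors. So its two probabilities of failing sum to at least $1-o(1)$. □

**Proof of Corollary 5.** In case (i), $\kappa=\infty$ by Proposition 1(i), and by analyticity the same holds on every smaller ball. Condition (C4) is stable under small $C^1$ perturbations of the frontier. The claim follows from Corollary 3(iii) and the uniformity in Theorem 2.

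Parts (ii) and (iii) follow from Proposition 1(ii) and Theorem 4. For the comparison in (iii), note that the frontiers of $F_n$ converge to $\varphi$ in $C^1$. So Theorem 2, with order $\kappa-1$, applies uniformly to the class used in the lower bound. □
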